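# SoftHebb Revisited: The Equilibrium of Hebbian Soft Winner-Take-All Learning from Bayes' Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

SoftHebb is a local learning rule for soft winner-take-all networks. Its main theorem, due to Moraitis et al. (2021), identifies its equilibrium weights with the normalized means of the hidden classes of the input, which are the optimal parameters of the network's generative model. The original argument has six steps, neglects the overlap between classes, and needs an approximate symmetry and an auxiliary theorem on symmetric densities. Here we give an exact proof in a few lines. The denominator of the softmax cancels against the input density, and what remains is linear in the input. We keep just one hypothesis of the original argument, that the optimal model components equal the class densities, and we show that it cannot be dropped. Optimality and weight normalization have equally short proofs. A separate argument extends stability from the lengths of the weight vectors to all weights and biases jointly.

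## 1 Introduction

Learning from signals that are local to each synapse is of interest both in neuroscience and in the design of efficient hardware. A local rule is most useful when one can say what it learns. For SoftHebb, Moraitis et al. (2021) answered that each neuron's weights are in equilibrium at the mean direction of one hidden class. The rule has since been used in multilayer networks (Journé et al., 2022) and in test-time adaptation (Tang et al., 2023).

**Hebbian WTA and mixture models.** Nowlan (1989) interpreted soft competition as maximum-likelihood fitting of a mixture. Nessler et al. (2013) related plasticity in spiking winner-take-all (WTA) circuits to expectation-maximization (EM). The model behind SoftHebb is a von Mises–Fisher mixture, whose EM update is a normalized posterior-weighted mean (Banerjee et al., 2005). Its decay term, and the computation showing that this term controls the weight norm, go back to Oja (1982) and Krotov & Hopfield (2019).

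**The existing proof.** The main result of Moraitis et al. (2021) is their equilibrium theorem (Theorem 2.5 of the arXiv version). Its hypotheses enter during the proof:

- Step 2 equates each optimal model component with the corresponding class density.
- Step 3 assumes that the classes barely overlap and discards the cross terms.
- Step 5 assumes that the other classes lie approximately symmetrically around each class mean.

A further theorem, on products of symmetric densities, then evaluates the remaining integral. The conclusion is that the expected update vanishes at the optimal parameters, up to these approximations. Stability is examined only for the weight norm. The optimal parameters are found by another symmetry argument, following Moraitis et al. (2020). We know of no shorter published proof.

**Our contributions.** We observe that the difficulty comes from discarding the cross terms. If they are kept, the full sum is the denominator of the softmax, and it cancels. Steps 3 to 6, the auxiliary theorem, and both approximations then become unnecessary. The proof does not differentiate a likelihood or use any result about EM. Optimality reduces to the Cauchy–Schwarz and Gibbs inequalities.

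The cancellation is Bayes' rule, and we do not claim it as new. It underlies the self-consistency of EM (Dempster et al., 1977; Balakrishnan et al., 2017), and Moraitis et al. use it themselves for the biases. Our point is that it also settles their theorem on the weights.

## 2 Theoretical Results

**Overview of the derivation.** We define the input and the model, and state the optimal parameters. We then give the main theorem (Theorem 2.4) and the normalization property (Theorem 2.5). Theorems 2.6 and 2.7 are supplements on which the earlier results do not depend. All proofs are in Section 4.

Inputs are normalized, as in the original network, so they lie on the unit sphere $S\subset\mathbb R^n$, $n\ge2$. Fix an inverse temperature $\beta>0$; the original theorem has $\beta=1$. Let $dx$ be the rotation-invariant measure on $S$, scaled so that $\int e^{\beta w\cdot x}dx=1$ for one, and hence every, unit vector $w$.

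**Definition 2.1 (The input).** A hidden cause $C\in\{1,\dots,K\}$ equals $k$ with probability $\pi_k>0$. Given $C=k$, the input $x\in S$ has density $p_k$ and mean $\mu_k\neq0$. We write

$$p=\sum_k\pi_kp_k,\qquad v_k=\frac{\mu_k}{\|\mu_k\|}.$$

**Definition 2.2 (The generative model).** The parameters are $\theta=(w_k,w_{0k})_{k\le K}$, and $a_k=e^{w_{0k}}$. On the set

$$M=\Big\{\theta:\ \|w_k\|=1\text{ for all }k,\ \ \sum_ka_k=1\Big\}$$

the model has components $q_k(x)=e^{\beta w_k\cdot x}$ and density $q_\theta=\sum_ka_kq_k$. Let $\theta^*\in M$ be the point

$$w_k=v_k,\qquad w_{0k}=\ln\pi_k\qquad(1\le k\le K).$$

The data are **matched** if $p_k=q_k$ at $\theta^*$ for every $k$.

Matching is precisely the equality $\exp(u_k)=p_k$ in step 2 of the original proof. It holds whenever $p_k=e^{\beta z_k\cdot x}$ for some unit vectors $z_k$, however they are placed. Indeed, rotational symmetry makes $\mu_k$ parallel to $z_k$, and $z_k\cdot\mu_k=\int(z_k\cdot x)\sinh(\beta z_k\cdot x)\,dx>0$.

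Moraitis et al. obtain the optimal parameters by fitting the prior and each component in Kullback–Leibler (KL) divergence. This amounts to minimizing $D_{KL}(\pi\|a)+\sum_k\pi_kD_{KL}(p_k\|q_k)$. Removing the entropy terms, which do not involve $\theta$, leaves the cross-entropy

$$J(\theta)=-E\big[\ln\big(a_C\,q_C(x)\big)\big].$$

**Theorem 2.3 (Optimal parameters).** *For any input as in Definition 2.1, $\theta^*$ is the unique minimizer of $J$ on $M$. For matched data it also minimizes $D_{KL}(p\|q_\theta)$.*

### The network and its plasticity

For any $\theta$, in $M$ or not, the network computes

$$u_k=w_k\cdot x,\qquad y_k=\frac{e^{\beta u_k+w_{0k}}}{\sum_le^{\beta u_l+w_{0l}}}.$$

With learning rate $\eta>0$, the SoftHebb updates are

$$\boxed{\ \Delta w_k=\eta\,y_k\,(x-u_kw_k),\qquad \Delta w_{0k}=\eta\,\big(y_ke^{-w_{0k}}-1\big).\ }$$

An *equilibrium* is a point where $E[\Delta\theta]=0$. Stability refers to the averaged dynamics $\dot\theta=E[\Delta\theta]/\eta$.

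### Equilibrium of the weights and biases

**Theorem 2.4 (Main theorem).** *For matched data, the optimal parameters*

$$w_k=\frac{\mu_k}{\|\mu_k\|},\qquad w_{0k}=\ln\pi_k$$

*are an exact equilibrium of SoftHebb, and the outputs there are the true posteriors $P(C=k\mid x)$. Conversely, for any input, an equilibrium whose outputs are the true posteriors has $w_k=\pm\mu_k/\|\mu_k\|$ and $w_{0k}=\ln\pi_k$.*

The next theorem shows that the negative sign is unstable. Put $m_k=E[y_kx]$. This equals $\pi_k\mu_k$ when the outputs are the true posteriors.

**Theorem 2.5 (Normalization).** *For any input, an equilibrium with $m_k\ne0$ has $w_k=\pm m_k/\|m_k\|$. In a neighbourhood of it, a deviation of $\|w_k\|^2$ from $1$ decays exponentially if the sign is positive, and grows exponentially if the sign is negative.*

### Stability in all directions

**Theorem 2.6.** *If the data are matched and $v_1,\dots,v_K$ are distinct, then $\theta^*$ is locally exponentially stable under joint perturbations of all weights and biases, including perturbations that leave $M$.*

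### Unmatched data with small overlap

The intuition of small overlap in the original proof can also be made rigorous, without matching or symmetry. The total mass discarded in its step 3 is

$$\varepsilon=\sum_k\sum_{l\ne k}\pi_l\int y_k\,p_l\,dx=E[1-y_C].$$

**Theorem 2.7.** *For any input, $\sum_k\|E[\Delta w_k]\|\le2\eta\varepsilon$ at $\theta^*$.*

## 3 Exact Examples

The original statement does not list the hypotheses that its proof uses, and it speaks of "the" equilibrium. Two examples show that neither an unconditional reading nor a uniqueness reading of it is true.

**Matching cannot be dropped.** Take $n=K=2$ and $\pi_1=\pi_2=\tfrac12$. Given $C=k$, draw the raw input uniformly from a small axis-parallel square centred at the basis vector $e_k$, and normalize it. The raw coordinates are conditionally independent, as the original input assumptions require. The classes are disjoint, and each is symmetric about $v_k=e_k$.

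At $\theta^*$, the second coordinate of $E[\Delta w_1]$ is $\eta E[y_1x_2]$. As the squares shrink, this tends to

$$\frac{\eta}{2(1+e^{\beta})}>0.$$

So for small squares $\theta^*$ is not an equilibrium.

**The equilibrium is not unique, even up to relabelling.** Take matched data with $K\ge2$, distinct $v_k$, and $\bar\mu=E[x]\ne0$. Set $w_k=\bar\mu/\|\bar\mu\|$ and $w_{0k}=\ln\pi_k$ for every $k$. Then $y_k=\pi_k$ identically, and both expected updates vanish. The converse in Theorem 2.4 therefore fails without its condition on the outputs.

## 4 Methods

### 4.1 Proofs of the main results

**Proof of Theorem 2.3.** Since $\ln q_k$ is linear in $x$,

$$J(\theta)=-\sum_k\pi_k\ln a_k-\beta\sum_k\pi_k\,w_k\cdot\mu_k .$$

By Gibbs' inequality the first term is minimal exactly at $a=\pi$. By Cauchy–Schwarz the second is minimal exactly when $w_k=v_k$ for all $k$. For matched data $q_{\theta^*}=p$, so $D_{KL}(p\|q_{\theta^*})=0$. ∎

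**Proof of Theorem 2.4.** For matched data at $\theta^*$, the numerator of $y_k$ is $\pi_kp_k$, so its denominator is $p$. Thus

$$y_k\,p=\pi_k\,p_k, \tag{1}$$

which says that $y_k$ is the true posterior. Whenever (1) holds, integrating the updates against $p$ gives

$$E[\Delta w_k]=\eta\pi_k\big(\mu_k-(w_k\cdot\mu_k)\,w_k\big),\qquad E[\Delta w_{0k}]=\eta\big(\pi_ke^{-w_{0k}}-1\big).$$

The first expression can vanish only if $w_k=cv_k$ for a scalar $c$, and it then equals $\eta\pi_k(1-c^2)\mu_k$. So both vanish if and only if $w_k=\pm v_k$ and $w_{0k}=\ln\pi_k$. ∎

**Proof of Theorem 2.5.** The averaged dynamics are

$$\dot w_k=m_k-(w_k\cdot m_k)\,w_k,\qquad \dot a_k=E[y_k]-a_k. \tag{2}$$

Hence $g_k=\|w_k\|^2-1$ satisfies

$$\dot g_k=-2\,(w_k\cdot m_k)\,g_k. \tag{3}$$

At an equilibrium with $m_k\neq0$, (2) shows that $w_k$ is parallel to $m_k$ and that $w_k\cdot m_k\ne0$. Then (3) gives $g_k=0$, so $w_k=\pm m_k/\|m_k\|$. Nearby, $w_k\cdot m_k$ keeps its sign and is bounded away from zero, so (3) gives the stated decay or growth. ∎

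### 4.2 Proofs of the supplements

**Proof of Theorem 2.6.** We use Lyapunov's linearization theorem: an equilibrium of a smooth vector field is locally exponentially stable if all eigenvalues of its Jacobian have negative real part (Khalil, 2002, Chapter 4). We work in the variables $(w_k,a_k)$.

*Directions transverse to $M$.* Put $g_0=\sum_ka_k-1$. Since $\sum_ky_k=1$, (2) gives $\dot g_0=-g_0$. The functions $g_0,\dots,g_K$ define $M$ and have independent differentials there, so they extend to local coordinates. By (3) and $\dot g_0=-g_0$, the set $M$ is invariant and the Jacobian at $\theta^*$ is block triangular. One diagonal block has eigenvalues $-1$ and $-2\pi_k\|\mu_k\|$. The other is the Jacobian of the dynamics restricted to $M$.

*Directions along $M$.* A tangent vector is a family $(\xi_k,\alpha_k)$ with $\xi_k\perp w_k$ and $\sum_k\alpha_k=0$. The derivative of $D=D_{KL}(p\|q_\theta)$ along it is

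$$-\sum_k\Big(\beta\,m_k\cdot\xi_k+\frac{E[y_k]\,\alpha_k}{a_k}\Big)=-\sum_k\Big(\beta\,\dot w_k\cdot\xi_k+\frac{\dot a_k\,\alpha_k}{a_k}\Big).$$

So on $M$ the dynamics are gradient descent on $D$ in the metric $G=\sum_k(\beta\|\xi_k\|^2+\alpha_k^2/a_k)$. The remaining block is therefore $-G^{-1}H$, where $H$ is the Hessian of $D$ at its minimum $\theta^*$. It suffices to show that $H$ is positive definite.

Differentiate $D$ twice along a curve in $M$ through $\theta^*$ with velocity $(\xi,\alpha)$. Since $q_{\theta^*}=p$ and $\int q_\theta\,dx=1$ on $M$,

$$H(\xi,\alpha)=\int\Big(\frac{(q')^2}{p}-q''\Big)dx=\int\frac{F^2}{p}\,dx,$$

where

$$F(x)=q'(x)=\sum_k(\alpha_k+\beta\pi_k\,\xi_k\cdot x)\,e^{\beta v_k\cdot x}.$$

Suppose $H(\xi,\alpha)=0$, so that $F$ vanishes on $S$. For smooth $f$ on $\mathbb R^n$, define

$$\Lambda f=\sum_k\big(\alpha_kf(v_k)+\pi_k\,\xi_k\cdot\nabla f(v_k)\big).$$

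This involves only values and tangential derivatives on $S$, so $\Lambda F=0$. On the other hand, $F(x)$ is $\Lambda$ applied to $z\mapsto e^{\beta z\cdot x}$. Expanding this entire function over multi-indices $\gamma$ gives

$$F(x)=\sum_\gamma\frac{\beta^{|\gamma|}}{\gamma!}\,\Lambda(z^\gamma)\,x^\gamma,\qquad\text{hence}\qquad 0=\Lambda F=\sum_\gamma\frac{\beta^{|\gamma|}}{\gamma!}\,\big(\Lambda(z^\gamma)\big)^2 .$$

Thus $\Lambda$ annihilates every polynomial. Let $R_k(z)=\prod_{l\ne k}\|z-v_l\|^2$. It is positive at $v_k$ and vanishes, together with its gradient, at every other $v_l$. Applying $\Lambda$ to $(\xi_k\cdot z)R_k(z)$ gives $\pi_k\|\xi_k\|^2R_k(v_k)=0$, so $\xi_k=0$. Applying it to $R_k$ then gives $\alpha_k=0$. ∎

The last step is a first-order identifiability property of the kind studied by Chen (1995) and Ho & Nguyen (2015). The sum of squares is the standard power-series argument for positive definite kernels (cf. Schoenberg, 1942).

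**Proof of Theorem 2.7.** The vector $E[\mathbf 1_{C=k}\,x]=\pi_k\mu_k$ is parallel to $v_k$. Hence at $\theta^*$,

$$E[\Delta w_k]=\eta\,E\big[(y_k-\mathbf 1_{C=k})\,\big(x-(v_k\cdot x)v_k\big)\big].$$

The second factor has norm at most $1$, and $\sum_k|y_k-\mathbf 1_{C=k}|=2(1-y_C)$. ∎

### 4.3 Other activation functions

Moraitis et al. also allow outputs $y_k\propto a_kh(u_k)$ for a non-negative increasing function $h$, such as a rectifier. Scale $h$ so that $q_k=h(w_k\cdot x)$ is a density for unit $w_k$; by rotation invariance, one constant serves for all $k$. For data matched to these components, (1) again holds at $\theta^*$, with the outputs defined arbitrarily where $p=0$. The proof of Theorem 2.4 then applies unchanged, and $\theta^*$ minimizes $D_{KL}(p\|q_\theta)$ because $q_{\theta^*}=p$. No smoothness of $h$ is needed.

## 5 Discussion

The SoftHebb equilibrium theorem rests on two facts. Weighting by the true posterior turns an average over all inputs into an average over one class. The factor $x-u_kw_k$ is linear in $x$, so this average depends only on the class mean. For matched data the conclusion is therefore exact, whatever the overlap and arrangement of the classes.

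Like the original theorem, our results concern expected updates. We do not claim convergence of the stochastic algorithm from an arbitrary initialization. Section 3 exhibits other equilibria, and the related likelihood of a Gaussian mixture can have suboptimal local maxima even for matched data (Jin et al., 2016).
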